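\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dcup}{\mathbin{\dot\cup}}
\newcommand{\hG}{\widehat{G}}

\title{A Short Proof of the Logarithmic Guarantee for\\
Assignments Robust to One Machine Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Node-Robust Assignment Problem one buys machines, at minimum total
cost, so that a set $U$ of jobs can be matched to them after any single
machine from a given set $\F$ has failed. Adjiashvili, Bindewald and Michaels
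obtained a $(\ln|U|+2)$-approximation for non-negative costs by computing a
cheapest assignment and then protecting it through an auxiliary set cover
instance.

We give a simpler proof of this guarantee. Take $k=\min\{|U|+1,|\F|\}$ copies
of every job and every machine, and discard one copy of each vulnerable
machine. By Hall's theorem, a set of machines is robust exactly if its copies
can serve all job copies. A single greedy loop therefore suffices. Its
analysis, which we include in full, gives the slightly better ratio
$H_k=1+\frac12+\dots+\frac1k$.
\end{abstract}

\noindent\textbf{Keywords.}\quad assignment problems $\blacklozenge$ robust
optimization $\blacklozenge$ Hall's theorem $\blacklozenge$ greedy algorithms

\section{Introduction}

Resources often have to be bought before it is known which of them will work.
The bulk-robust model of Adjiashvili, Stiller and Zenklusen~\cite{ASZ}
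describes this situation by a list of failure scenarios, each of which the
purchased set must survive. Adjiashvili, Bindewald and Michaels~\cite{ABM}
applied the model to assignments of jobs to machines in which one machine may
break down. This leads to the following problem.

\begin{problem*}[The Node-Robust Assignment Problem (V-RAP)]\leavevmode
\begin{itemize}
\item \underline{Input:} A bipartite graph $G=(U\dcup W,E)$ on jobs $U$ and
machines $W$, a set $\F\subseteq W$ of vulnerable machines, and a cost
$c_w\ge0$ for each $w\in W$.
\item \underline{Output:} A feasible set $X\subseteq W$ minimizing
$c(X)=\sum_{w\in X}c_w$. Here $X$ is \emph{feasible} if, for every $f\in\F$,
all of $U$ can be matched into $X\setminus\{f\}$.
\end{itemize}
\end{problem*}

As in~\cite{ABM}, we consider only instances that have a feasible set. We also
assume that $U$ and $\F$ are non-empty, since otherwise $X=\emptyset$ is
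optimal.

The main result of~\cite{ABM}, Theorem~5 there, is a polynomial
$(\ln|U|+2)$-approximation for V-RAP. The argument has two stages. The first
computes a minimum-cost assignment. The second uses the alternating paths of
this assignment to define a set cover instance, proves that its covers
correspond to the feasible extensions, and invokes Chv\'atal's analysis of the
greedy algorithm~\cite{Chv}. Each stage is charged separately to the optimum.

In this note we replace that construction by one counting argument
(Lemma~\ref{lem:hall}), which merges all failure scenarios into a single
matching problem without failures. No initial assignment, weighted matching
algorithm or auxiliary set system is needed. What remains is an instance of
set cover with hard capacities, so the proof could end at this point with a
reference to Wolsey~\cite{Wol}, just as the original one refers to Chv\'atal.
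We prove the required greedy bound directly instead.

Table~\ref{tab} compares the two proofs. Removing the first stage also removes
its contribution to the ratio. We claim no gain in running time, and we do not
revisit the hardness and unit-cost results of~\cite{ABM}.

\begin{table}[H]
\centering\small
\begin{tabular}{|l|c|c|l|}
\hline
Proof & guarantee & stages & used without proof\\
\hline
\cite[Thm.~5]{ABM} & $\ln|U|+2$ & two & minimum-cost matching algorithm,\\
 & & & Berge's theorem, Chv\'atal's bound\\
\hline
Theorem~\ref{thm:main} & $H_{\min\{|U|+1,|\F|\}}$ & one & maximum matching algorithm,\\
 & $<\ln|U|+2$ & & Hall's theorem\\
\hline
\end{tabular}
\caption{The two proofs of the logarithmic guarantee for V-RAP.}
\label{tab}
\end{table}

Section~\ref{sec:related} discusses the earlier work on which we draw.
Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:two} is a
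supplement: it shows that the algorithm of~\cite{ABM} is our greedy loop with
a different starting set, so that our analysis covers that algorithm as well.

\paragraph{Notation.}
We write $N(T)$ for the set of neighbors in $G$ of a set $T\subseteq U$, and
$\OPT$ for a fixed optimal solution. The harmonic numbers are
$H_k=\sum_{j=1}^k 1/j$, so $H_0=0$ and $H_k\le1+\ln k$ for $k\ge1$. Hall's
theorem~\cite{Hall} states that one side of a bipartite graph can be covered
by a matching if and only if every subset $T$ of that side has at least $|T|$
neighbors. A maximum matching in a bipartite graph can be found in polynomial
time~\cite{HK}.

\section{Related work}\label{sec:related}

Wolsey~\cite{Wol} considered the problem of finding a cheapest set $X$ with
$z(X)=z(W)$, where $z$ is an integer-valued, non-decreasing submodular
function with $z(\emptyset)=0$. He showed that the greedy algorithm has ratio
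$H_q$ for $q=\max_w z(\{w\})$. This includes set cover with hard capacities;
see also Chuzhoy and Naor~\cite{CN}. Section~\ref{sec:greedy} is a direct
proof of the special case we need, and the bound proved there is due to
Wolsey.

Adjiashvili, Stiller and Zenklusen~\cite{ASZ} gave an
$O(\log m+\log r)$-approximation for bulk-robust bases of a rank-$r$ matroid
with $m$ scenarios. V-RAP is a special case, on a transversal matroid. Their
approach is submodular covering, with the surviving ranks summed over the
scenarios. For V-RAP this amounts to one copy of $G$ per scenario, and Wolsey's
bound then gives the ratio $H_{|\F|}$. That part of our guarantee is thus not
new. However, $|\F|$ is not bounded in terms of $|U|$. Our observation is that
$|U|+1$ copies are enough, whatever the number of scenarios, if edges between
different copies are allowed. To our knowledge this reduction is new.

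Adjiashvili, Hommelsheim and M\"uhlenthaler~\cite{AHM} expressed connectivity
under the failure of one unsafe edge by giving safe edges capacity $2$ and
unsafe edges capacity $1$. Boyd et al.~\cite{BCHI} used capacities $p+1$ and
$p$ for $p$-edge-connectivity. Our multiplicities $k$ and $k-1$ apply the same
arithmetic idea to Hall's condition in place of a cut condition. Laroche et
al.~\cite{LMMR} had already used a Hall condition with surplus to test
robustness when all machines are vulnerable.

Bindewald~\cite{Bin} gives a broader treatment of bulk-robust assignments.
Bentert et al.~\cite{BFGM} and Kundu et al.~\cite{KNS} studied exact
parameterized algorithms for the generalization to matroids and to several
simultaneous failures.

\section{Approximability of V-RAP}\label{sec:main}

Section~\ref{sec:blowup} restates feasibility as the existence of one matching
in a larger graph. In Section~\ref{sec:greedy} we buy machines greedily until
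this matching exists.

\subsection{One matching problem for all scenarios}\label{sec:blowup}

Set
\[
k:=\min\{|U|+1,\,|\F|\}.
\]
The bipartite graph $\hG$ has $k$ copies of each job, $k$ copies of each
machine in $W\setminus\F$, and $k-1$ copies of each machine in $\F$. For each
edge $\{u,w\}\in E$, every copy of $u$ is joined to every copy of $w$.

For $X\subseteq W$, let $\hG_X$ be the subgraph induced by all job copies and
the copies of the machines in $X$. The \emph{deficit} $d(X)$ is the number of
job copies missed by a maximum matching of $\hG_X$.

\begin{lemma}\label{lem:hall}
A set $X\subseteq W$ is feasible if and only if $d(X)=0$.
\end{lemma}

\begin{proof}
For $T\subseteq U$ write $A:=N(T)\cap X$. By Hall's theorem, $X$ is feasible
if and only if every $T$ satisfies
\begin{equation}\label{eq:robust}
|A\setminus\{f\}|\ge|T|\quad\text{for all }f\in\F.
\end{equation}
Copies of the same job have the same neighbors, so in $\hG_X$ Hall's condition
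need only be checked for sets that contain all or none of the copies of each
job. Hence $d(X)=0$ if and only if every $T$ satisfies
\begin{equation}\label{eq:copies}
k|A|-|A\cap\F|\ge k|T|,
\end{equation}
where the left-hand side counts the copies of the machines in $A$.

If $|A|<|T|$, both conditions fail. If $|A|=|T|$, both say that
$A\cap\F=\emptyset$. If $|A|>|T|$, then \eqref{eq:robust} holds, and so does
\eqref{eq:copies}, because any $|T|+1$ machines already have at least
$k(|T|+1)-\min\{|T|+1,|\F|\}\ge k|T|$ copies.
\end{proof}

\subsection{An $H_k$-approximation for V-RAP}\label{sec:greedy}

The \emph{gain} of a machine $w$ with respect to $X$ is
$g_X(w):=d(X)-d(X\cup\{w\})$. Since $w$ has at most $k$ copies, we have
$0\le g_X(w)\le k$.

\begin{algorithm}[H]
\caption{An $H_k$-approximation for V-RAP}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A feasible V-RAP instance $(G,\F,c)$.
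\ENSURE A feasible set $X$.
\STATE $X\gets\emptyset$
\WHILE{$d(X)>0$}
\STATE add to $X$ a machine $w$ with $g_X(w)>0$ that minimizes $c_w/g_X(w)$
\ENDWHILE
\RETURN $X$
\end{algorithmic}
\end{algorithm}

The analysis uses one property of the gains.

\begin{lemma}\label{lem:gain}
Every $X\subseteq W$ satisfies $d(X)\le\sum_{w\in\OPT}g_X(w)$.
\end{lemma}

\begin{proof}
Let $M$ be a maximum matching of $\hG_X$. By Lemma~\ref{lem:hall}, some
matching $M^*$ of $\hG_{\OPT}$ covers all job copies. Each of the $d(X)$ job
copies missed by $M$ starts a path component of $M\mathbin\triangle M^*$. As
$M^*$ covers every job copy, this path ends in a machine copy that is covered
by $M^*$ and missed by $M$. We obtain $d(X)$ disjoint $M$-augmenting paths.
Each ends in a copy of a machine of $\OPT$, and all its other nodes lie in
$\hG_X$. Augmenting $M$ along all those that end in copies of a fixed $w$
gives a matching of $\hG_{X\cup\{w\}}$, so there are at most $g_X(w)$ of them.
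\end{proof}

\begin{theorem}\label{thm:main}
On every feasible V-RAP instance with non-negative costs and
$U,\F\neq\emptyset$, Algorithm~\ref{alg} runs in polynomial time and returns a
feasible set $X$ with
\[
c(X)\le H_k\cdot c(\OPT)\le\bigl(\ln\min\{|U|,|\F|\}+2\bigr)\cdot c(\OPT).
\]
In particular, V-RAP admits a polynomial $(\ln|U|+2)$-approximation.
\end{theorem}

\begin{proof}
While $d(X)>0$, Lemma~\ref{lem:gain} provides a machine of positive gain. So
the loop ends after at most $|W|$ iterations, each of which computes at most
$|W|+1$ maximum matchings in graphs with at most $k(|U|+|W|)$ nodes. The
output is feasible by Lemma~\ref{lem:hall}.

When a machine is added with gain $g$, split its cost into $g$ equal
\emph{shares}, one for each unit by which the deficit drops. The shares sum to
$c(X)$. Give each $w\in\OPT$ the $k$ \emph{tokens}
$c_w/1,\,c_w/2,\dots,c_w/k$. The tokens sum to $H_k\cdot c(\OPT)$. It suffices
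to show that, if $t$ is the $i$-th largest share, then at least $i$ tokens
have size $\ge t$.

Let $Z$ be the current set at the start of the first iteration that creates a
share of size $\ge t$. At least $i$ shares are created from then on, so by
Lemma~\ref{lem:gain},
\[
i\le d(Z)\le\sum_{w\in\OPT}g_Z(w).
\]
By the greedy choice in that iteration, every $w\in\OPT$ with $g_Z(w)>0$
satisfies $c_w/g_Z(w)\ge t$. Its first $g_Z(w)\le k$ tokens therefore have
size $\ge t$. Together these are at least $i$ tokens, as required.

Finally, $H_k\le 1+\ln k$ and $k\le2\min\{|U|,|\F|\}$ give the second
inequality.
\end{proof}

\begin{remark*}
Fewer copies would not suffice in general. If $G=K_{n,n+1}$ with $|U|=n$ and
$\F=W$, then $W$ is feasible, but its $(k-1)(n+1)$ copies can serve $kn$ job
copies only if $k\ge n+1$. Also, the hardness reduction
in~\cite[Sec.~3.1]{ABM} turns a set cover instance on $n$ elements into a
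V-RAP instance with $|U|=|\F|=n$. On these instances our ratio is $H_n$, the
classical greedy bound for set cover.
\end{remark*}

\section{The two-stage algorithm}\label{sec:two}

This section is not needed for Theorem~\ref{thm:main}. It recovers the
guarantee for the particular algorithm of~\cite{ABM}, including the
instance-dependent form noted there.

That algorithm takes a matching $M$ of $G$ that covers $U$ and whose machine
set $W^M$ is cheapest. Let $U_\F$ be the set of jobs that $M$ matches into
$\F$. Orient the edges of $M$ towards $U$ and all other edges towards $W$. For
$w\in W\setminus W^M$, let $R_w$ be the set of jobs in $U_\F$ with a directed
(equivalently, $M$-alternating) path to $w$. The algorithm covers $U_\F$
greedily by sets $R_w$ of cost $c_w$, and adds the chosen machines to $W^M$.

\begin{lemma}\label{lem:same}
If $W^M\subseteq X\subseteq W$, then
$d(X)=\bigl|U_\F\setminus\bigcup_{w\in X\setminus W^M}R_w\bigr|$.
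\end{lemma}

\begin{proof}
Let $T$ be the set of jobs with no directed path to $X\setminus W^M$. The
right-hand side equals $|T\cap U_\F|$. Every machine in $N(T)\cap X$ is
matched by $M$ to a job of $T$. So the $k|T|$ copies of $T$ have at most
$k|T|-|T\cap U_\F|$ neighbors in $\hG_X$, and $d(X)\ge|T\cap U_\F|$.

For the converse, arrange the nodes of $\hG$ in $k$ layers, each containing at
most one copy of each node of $G$. Every vulnerable machine is then missing
from exactly one layer, which we may choose. Let each machine of $\F\cap W^M$
be the only one missing from its layer. This is possible because either
$k\ge|U_\F|+1$, or $\F\subseteq W^M$ and $k=|U_\F|$.

In every layer that contains all of $W^M$, use the matching $M$. In the layer
lacking the partner $f$ of $u\in U_\F$, use $M\setminus\{\{u,f\}\}$. If
$u\notin T$, augment it along a directed path from $u$ to $X\setminus W^M$.
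This path avoids $f$, since the only arc leaving $f$ enters $u$. The resulting
matching of $\hG_X$ misses exactly $|T\cap U_\F|$ job copies.
\end{proof}

\begin{corollary}[{\cite[Thm.~5]{ABM}}]
Under the assumptions of Theorem~\ref{thm:main}, the two-stage algorithm runs
in polynomial time and returns a feasible set of cost at most
$(1+H_{|U_\F|})\cdot c(\OPT)\le(\ln|U|+2)\cdot c(\OPT)$.
\end{corollary}

\begin{proof}
The first stage is a minimum-cost bipartite matching computation, and
$c(W^M)\le c(\OPT)$ because $U$ can be matched into $\OPT$. By
Lemma~\ref{lem:same}, the second stage is the loop of Algorithm~\ref{alg}
started at $X=W^M$, and all gains are at most $d(W^M)=|U_\F|$. The proof of
Theorem~\ref{thm:main} thus applies with $|U_\F|$ tokens per machine, and
bounds the cost of the added machines by $H_{|U_\F|}\cdot c(\OPT)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABM}
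D.~Adjiashvili, V.~Bindewald, and D.~Michaels.
Robust assignments with vulnerable nodes.
arXiv:1703.06074, 2017.

\bibitem{AHM}
D.~Adjiashvili, F.~Hommelsheim, and M.~M\"uhlenthaler.
Flexible graph connectivity: Approximating network design problems between
1- and 2-connectivity.
arXiv:1910.13297, 2019.

\bibitem{ASZ}
D.~Adjiashvili, S.~Stiller, and R.~Zenklusen.
Bulk-robust combinatorial optimization.
\emph{Mathematical Programming}, 149:361--390, 2015.

\bibitem{BFGM}
M.~Bentert, F.~V. Fomin, P.~A. Golovach, and L.~Morelle.
Fault-tolerant matroid bases.
arXiv:2506.22010, 2025.

\bibitem{Bin}
V.~Bindewald.
\emph{Bulk-Robust Assignment Problems: Hardness, Approximability and
Algorithms}.
Dissertation, TU Dortmund, 2017.

\bibitem{BCHI}
S.~Boyd, J.~Cheriyan, A.~Haddadan, and S.~Ibrahimpur.
Approximation algorithms for flexible graph connectivity.
\emph{Mathematical Programming}, 204:493--516, 2024.

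\bibitem{CN}
J.~Chuzhoy and J.~Naor.
Covering problems with hard capacities.
\emph{SIAM Journal on Computing}, 36:498--515, 2006.

\bibitem{Chv}
V.~Chv\'atal.
A greedy heuristic for the set-covering problem.
\emph{Mathematics of Operations Research}, 4:233--235, 1979.

\bibitem{Hall}
P.~Hall.
On representatives of subsets.
\emph{Journal of the London Mathematical Society}, 10:26--30, 1935.

\bibitem{HK}
J.~E. Hopcroft and R.~M. Karp.
An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs.
\emph{SIAM Journal on Computing}, 2:225--231, 1973.

\bibitem{KNS}
M.~Kundu, S.~Nandi, and S.~Saurabh.
When elements fail: Weighted fault-tolerant matroid bases.
arXiv:2611.16333, 2026.

\bibitem{LMMR}
P.~Laroche, F.~Marchetti, S.~Martin, and Z.~R\'oka.
Bipartite complete matching vertex interdiction problem: Application to robust
nurse assignment.
In \emph{Proceedings of CoDIT}, 2014.

\bibitem{Wol}
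L.~A. Wolsey.
An analysis of the greedy algorithm for the submodular set covering problem.
\emph{Combinatorica}, 2:385--393, 1982.

\end{thebibliography}

\end{document}
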